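# INTERACTIVE MULTI-CRITERIA OPTIMIZATION WITH PARETO-OPTIMAL QUESTIONS ONLY

Claude

*Autonomous unpublished manuscript*

## FOREWORD

This paper counts the pairwise comparisons needed to solve a convex problem with $m$ criteria when the decision-maker may be shown only Pareto-optimal alternatives. For every complete, transitive, convex and increasing preference relation, accuracy $\varepsilon$ is reached with $2^{O(m)}\log(2/\varepsilon)$ comparisons. If the relation is also smooth, with a known modulus of continuity, then $O(m^3\log^2(m/\varepsilon))$ comparisons suffice. Without smoothness, exponential growth in $m$ is unavoidable, even for a linear program. Only comparisons are counted: the computer's work is not polynomial, and the alternatives shown may be very close to each other.

## Contents

1. Introduction
2. The basic algorithm of search among efficient alternatives
3. The smooth case and a lower bound
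4. Stability analysis

References

## 1. INTRODUCTION

In an interactive method the computer proposes alternatives and the decision-maker (DM) compares them. It is often required that every proposal be Pareto-optimal. A planner choosing an energy programme, for example, has little reason to study a variant that can be improved in cost, reliability and emissions at once. We ask how many comparisons are needed under this requirement.

Let $D$ be a nonempty compact convex set of decisions. Let $f=(f_1,\dots,f_m):D\to[0,1]^m$, $m\ge2$, be continuous concave criteria, all to be maximized. The set
$$K=\{y\in[0,1]^m:\ y\le f(x)\text{ for some }x\in D\}$$
is compact and convex. A point of $K$ is *efficient* if no other point of $K$ is at least as large in every coordinate. The efficient points form the set $E$ of Pareto-optimal outcomes. We write $\mathbf 1=(1,\dots,1)$, $\Delta$ for the unit simplex in $\mathbb R^m$, and $\|\cdot\|$ for the maximum norm.

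The DM has a preference relation $\succeq$ on $\mathbb R^m$, about which we assume the following.

**(A)** The relation is complete and transitive, and all sets $\{y:y\succeq z\}$ are convex. If $y\ge z$, then $y\succeq z$. If $y_i>z_i$ for all $i$, then $y\succ z$.

The problem is
$$y\longrightarrow\text{pref},\qquad y\in K. \tag{1}$$
For $0<\varepsilon<1$, a point $\hat y\in K$ is called *$\varepsilon$-optimal* if
$$\hat y\succeq y-\varepsilon\mathbf 1\quad\text{for all }y\in K. \tag{2}$$
This definition needs no utility function. If there is one, with Lipschitz constant $L$, then (2) puts the utility of $\hat y$ within $L\varepsilon$ of the maximum.

Some results use a further assumption.

**(B)** There is a map $l:K\to\Delta$ such that $y\succeq z$ implies $\langle l(z),y-z\rangle\ge0$ for $z\in K$. It satisfies $\|l(z)-l(z')\|_1\le\omega(\|z-z'\|)$, where $\omega$ is a known nondecreasing function that tends to $0$ at $0$.

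Such a map exists for a nondecreasing, quasiconcave, continuously differentiable utility with nonvanishing gradient: take the normalized gradient.

A *Pareto method* knows $K$ and shows the DM only pairs of points of $E$. The DM names one that is no worse than the other.

Mikhalevich [9] developed a random search based on comparisons. In his Section 3 he proposed running it over the parameters $\alpha$ of a scalarizing function, which yields a Pareto method. He observed that the DM's utility, as a function of $\alpha$, may lose both its convexity properties and its differentiability. He treated the two losses separately, and for the first he obtained convergence only to Kuhn–Tucker points. This left open whether such a search can be made global and fast. Every $y\in E$ is the outcome of minimizing $\max_i(\alpha_i-f_i(x))$ with $\alpha=y$, so the methods below are searches of his kind.

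Efficient alternatives are also central to the methods of Zionts and Wallenius [18], Steuer and Choo [17], and Korhonen and Laakso [7]. Those works give optimality tests, convergence under further assumptions, or experimental evidence. Roy, So and Ma [13] find stationary points of a smooth preference function on the Pareto set of strongly convex criteria, using derivatives. Cohen-Addad et al. [2] optimize an unknown linear function by comparing feasible points. When dominated points may be queried, polynomial bounds are known for function values [11, 12] and, under regularity assumptions, for comparisons [6, 15]. For Pareto methods under (A), we know of no earlier bound better than the $(1/\varepsilon)^{\Theta(m)}$ cost of enumerating a grid.

The difficulty is that $E$ need not be convex. It may consist of pieces of different dimensions, and exponentially many pieces may meet at one point. Comparisons inside $E$ then fail to determine a support functional of the DM's level set, so the usual cutting plane is not available. The main results are as follows.

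- Under (A), a deterministic Pareto method finds an $\varepsilon$-optimal point with $2^{O(m)}\log(2/\varepsilon)$ comparisons (Theorem 1).
- Under (A) and (B), $O(m^3\log^2(m/\varepsilon))$ comparisons suffice (Theorem 2). The bound does not depend on $\omega$, on $K$, or on the number of decision variables.
- Under (A) alone, $2^{\Omega(m)}$ comparisons are necessary already for $\varepsilon=1/6$ and a linear program (Theorem 3). On the same program, $m$ comparisons of dominated alternatives suffice.

Section 4 examines the effect of the DM's errors.

## 2. THE BASIC ALGORITHM OF SEARCH AMONG EFFICIENT ALTERNATIVES

The algorithm keeps a finite list $Y\subset K$ of candidates. In each round it shows a set of efficient points and finds the worst of them. The set is chosen so that, whichever point is worst, a fixed fraction of $Y$ can be deleted. Elimination by a cone attached to a worst point goes back to [8, 11]. The task here is to construct such a set inside $E$.

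The first lemma supplies a star of segments that lie almost in $E$ and are balanced with respect to $Y$. Combining a centerpoint with a fixed-point theorem is an idea used by Rusciano [14] on Hadamard manifolds.

**Lemma 1.** *Let $Y\subset K$ be finite and nonempty. There are a subset $Y_0\subset Y$ and vectors $d_y\ge-\mathbf 1$, $y\in Y_0$, with the following properties.*

*(a) For every $\alpha\in\Delta$, at least $|Y|/(m+1)$ elements $y\in Y_0$ satisfy $\langle\alpha,d_y\rangle\le0$.*

*(b) For every $\eta>0$ there are $c\in K$ and $t\in(0,\eta)$ such that, for all $y\in Y_0$, we have $d_y\ge y-c-\eta\mathbf 1$ and every point of the segment $[c,c+td_y]$ lies within $\eta t$ of an efficient point.*

**Proof:**

Fix an integer $n\ge2$ and put
$$\rho=1-1/n,\qquad J=n^2(n+1),\qquad \delta=\rho^J/(nJ).$$
For $w\in K$, let $\varphi(w)$ be the point of $K_w=\{p\in K:p\ge w-\delta\mathbf 1\}$ nearest to $\mathbf 1$ in the Euclidean norm. It is efficient, since a point dominating it would lie in $K_w$ and be nearer.

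The map $\varphi$ is continuous. Indeed, the correspondence $w\mapsto K_w$ has a closed graph. It is also lower semicontinuous: if $p\in K_w$ and $\theta=\|w'-w\|/\delta\le1$, then $(1-\theta)p+\theta w\in K_{w'}$. Berge's maximum theorem applies.

For $c\in K$ and $y\in Y$ define
$$p_y^0=y,\qquad p_y^{j+1}=\varphi\big(c+\rho(p_y^j-c)\big),\qquad 0\le j<J.$$
These points depend continuously on $c$. Let $C(c)$ be the intersection of the sets $\operatorname{conv}\{p_y^J:y\in A\}$ over all $A\subset Y$ with $|A|>m|Y|/(m+1)$. Any $m+1$ such subsets $A$ have a common element, so $C(c)$ is nonempty by Helly's theorem. The correspondence $C$ has compact convex values in $K$ and a closed graph. By Kakutani's theorem there is a point $c\in C(c)$, which we now fix. For every $\alpha$, at least $|Y|/(m+1)$ candidates then satisfy $\langle\alpha,p_y^J-c\rangle\le0$.

Put
$$d_y^j=\rho^{-j}(p_y^j-c)+\frac{j}{nJ}\mathbf 1 .$$
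Since $\varphi(w)\ge w-\delta\mathbf 1$, the choice of $\delta$ gives
$$-\mathbf 1\le y-c=d_y^0\le d_y^1\le\dots\le d_y^J. \tag{3}$$
Hence, for every $\alpha\in\Delta$, at least $|Y|/(m+1)$ candidates satisfy
$$\langle\alpha,d_y^j\rangle\le1/n\quad\text{for all }j. \tag{4}$$

Consider the sum of the arctangents of all coordinates of all the vectors $d_y^j$, $y\in Y$. By (3) it is nondecreasing in $j$, and its total increase is at most $4m|Y|$. So there is $a\in\{n^2,2n^2,\dots,n^3\}$ such that the increase between $j=a$ and $j=a+n^2$ is at most $4m|Y|/n$.

Now let $n\to\infty$ along a subsequence on which each $d_y^a$ converges to a limit $d_y\in[-1,+\infty]^m$. Let $Y_0$ consist of the candidates whose limit is finite. For these, the choice of $a$ implies
$$\max_{a\le j\le a+n^2}\|d_y^j-d_y\|\to0. \tag{5}$$

To prove (a), first suppose that all coordinates of $\alpha$ are positive. Along a further subsequence the set of candidates satisfying (4) is constant. By (3) and (4) their vectors $d_y^a$ are bounded. They therefore belong to $Y_0$ and satisfy $\langle\alpha,d_y\rangle\le0$. An arbitrary $\alpha\in\Delta$ is a limit of positive ones, and $Y_0$ has finitely many subsets, so (a) follows.

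To prove (b), take $t=\rho^a\le e^{-n}$. By (3) and (5), $d_y\ge y-c-o(1)\mathbf 1$. The efficient points $p_y^j$ satisfy
$$p_y^j=c+t\big(\rho^{j-a}d_y+o(1)\big),\qquad a\le j\le a+n^2,$$
uniformly in $j$. Every number in $[0,1]$ is within $1/n$ of one of the numbers $\rho^{j-a}$. Thus (b) holds for large $n$ in the subsequence. ∎

Next we select representatives of this star. We use four known facts. In them, $Q$ is a convex body in a $k$-dimensional space with $0$ in its interior, and $\|\cdot\|_Q$ is its gauge.

- **(G1)** A closed halfspace containing the centroid of a convex body contains at least $1/e$ of its volume [5].
- **(G2)** If the centroid of $Q$ is $0$, then $\operatorname{vol}(Q\cap-Q)\ge2^{-k}\operatorname{vol}Q$ [10].
- **(G3)** Among the bodies with gauge $\|z\|_Q-g(z)$, where the linear functional $g$ lies in the interior of the polar of $Q$, there is one of least volume. Its centroid is $0$. This is the characterization of the Santaló point of the polar [16, Section 10.5].
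- **(G4)** A set that positively spans a $k$-dimensional space contains at most $2k$ vectors that already do so [3].

The variational argument below is related to Forster's normalization [4] and to the logarithmic Minkowski problem [1]. Put
$$\beta=\frac1{16\,m^3(m+1)\,102^m}.$$

**Lemma 2.** *Let the vectors $d_y$ have property (a). There are vectors $v_1,\dots,v_N$, with $1\le N\le34^m$, each on a segment $[0,d_y]$, and sets $Y_1,\dots,Y_N\subset Y_0$ with $|Y_i|\ge\beta|Y|$, having the following property. For every $i$ and $y\in Y_i$ there is $s\in(0,1]$ such that*
$$v_i-sd_y\in\operatorname{conv}\{v_1,\dots,v_N\}+\mathbb R_+^m. \tag{6}$$

**Proof:**

Put $q=|Y|/(2(m+1))$. If at least $q$ of the vectors $d_y$ vanish, take $N=1$, $v_1=0$, and let $Y_1$ consist of those indices. Otherwise discard the zero vectors. For every $\alpha\in\Delta$, more than $q$ of the remaining vectors satisfy $\langle\alpha,d_y\rangle\le0$.

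*Step 1: forming groups.* Suppose that at most $q$ indices have been used so far. Then for every $\alpha\in\Delta$ some unused vector satisfies $\langle\alpha,d_y\rangle\le0$. By the minimax theorem, some convex combination of unused vectors is $\le0$.

Consider the cone generated by the unused vectors and the unit vectors $e_1,\dots,e_m$. By the preceding remark its lineality space $V$ is nonzero. Being a face of the cone, $V$ is positively spanned by the generators lying in it. By (G4), choose a *group* of at most $2m$ generators that positively spans $V$. The group contains at least one $d_y$, since unit vectors alone cannot positively span a nonzero subspace. Mark its indices $y$ as used and repeat. The unit vectors may be used again.

This produces more than $q/(2m)$ groups. The successive spaces $V$ are nested, so at most $m$ of them are distinct. Hence there are
$$M\ge\frac{|Y|}{4m^2(m+1)}$$
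groups $\Gamma_1,\dots,\Gamma_M$ that positively span the same space $V$, of dimension $k\ge1$. We work in $V$ from now on. For each $j$ choose positive numbers $\lambda_{jd}$ with $\sum_{d\in\Gamma_j}\lambda_{jd}\,d=0$.

*Step 2: choosing a body.* For convex bodies $Q\subset V$ with $0$ in the interior, put
$$\sigma_j(Q)=\sum_{d\in\Gamma_j}\lambda_{jd}\|d\|_Q,\qquad F(Q)=\ln\operatorname{vol}Q+\frac kM\sum_{j=1}^M\ln\sigma_j(Q).$$
The body $\sigma_j(Q)\,Q$ contains the fixed $k$-dimensional polytope $\operatorname{conv}\{\lambda_{jd}d:d\in\Gamma_j\}$. Therefore $F$ is bounded below. Choose $Q$ with
$$F(Q)\le\inf F+3^{-k}/(2e). \tag{7}$$
Subtracting a linear functional from the gauge changes no $\sigma_j$. By (G3) we may thus assume that the centroid of $Q$ is $0$. Since $F$ is invariant under dilation, we may also assume that $\|d\|_Q\ge1$ for every group member $d$. Write $\bar d=d/\|d\|_Q\in[0,d]$.

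*Step 3: every cap is populated.* Let $g$ be a linear functional with $\max_Qg=1$, attained at $z$. Let $\theta$ be the fraction of groups having a member with $g(\bar d)>1/2$. Consider the body $Q'=Q\cap\{g\le1/2\}$.

The part removed from $Q$ contains $\frac23z+\frac13(Q\cap\{g\ge0\})$. By (G1), it has at least $3^{-k}/e$ of the volume of $Q$. On the other hand,
$$\|d\|_{Q'}=\max\{\|d\|_Q,\,2g(d)\}.$$
So passing to $Q'$ at most doubles $\sigma_j$, and changes it only for the groups counted by $\theta$. Consequently
$$F(Q')-F(Q)\le-3^{-k}/e+k\theta\ln2 .$$
Together with (7), this gives
$$\theta\ge3^{-k}/(4k). \tag{8}$$

*Step 4: choosing representatives.* Put $B=Q\cap-Q$. Take a maximal subset of $Q$ whose points are more than $1/8$ apart in the norm $\|\cdot\|_B$. The translates of $B/16$ centred at these points are disjoint and lie in $\frac{17}{16}Q$. By (G2) there are at most $34^k$ of them. Thus $Q$ splits into at most $34^k$ cells such that any two points of one cell differ by a vector in $B/4$.

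Call a cell *heavy* if it contains $\bar d_y$ for at least $M/(4k\,102^k)$ indices $y$ from the groups. Let $Y_1,\dots,Y_N$ be the index sets of the heavy cells, so that $|Y_i|\ge\beta|Y|$. Let $v_i$ be one of the vectors $\bar d_y$, $y\in Y_i$. Let $U$ be the set of normalized unit vectors $\bar e_r$ occurring in the groups.

The other cells together contain fewer than $M3^{-k}/(4k)$ indices, and different groups have disjoint sets of indices. By (8), every cap $\{g>1/2\}$ from Step 3 therefore contains a point of $U$ or a point of a heavy cell. In the second case, $g(v_i)>1/4$ for the representative of that cell. Since $g$ was arbitrary,
$$\tfrac14Q\subset\operatorname{conv}\big(U\cup\{v_1,\dots,v_N\}\big). \tag{9}$$

In particular, $0$ is a convex combination of these vectors. The vectors of $U$ are nonnegative and nonzero, so the combination gives positive weight to some $v_i$. Hence $N\ge1$, and the convex set $P=\operatorname{conv}\{v_1,\dots,v_N\}+\mathbb R_+^m$ contains $0$. Then $P$ contains $U$, and by (9) it contains $Q/4$. For $y\in Y_i$ we have $v_i-\bar d_y\in B/4\subset P$, which is (6). ∎

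**Lemma 3.** *For every finite nonempty $Y\subset K$ there are efficient points $w_1,\dots,w_N$, with $N\le34^m$, and sets $Y_1,\dots,Y_N\subset Y$ with $|Y_i|\ge\beta|Y|$, having the following property. If $\succeq$ satisfies (A) and $w_i$ is a worst of these points, then*
$$w_i\succ y-\tfrac\varepsilon2\mathbf 1\quad\text{for all }y\in Y_i. \tag{10}$$

**Proof:**

Apply Lemmas 1 and 2, and put $H=1+\max\|d_y\|$. Choose $\eta\in(0,1)$ so that $\eta(3+H)<s\varepsilon/2$ for each of the finitely many numbers $s$ used in (6). Take $c,t$ from Lemma 1(b). Let $w_j$ be an efficient point within $\eta t$ of $c+tv_j$.

Let $y\in Y_i$. By (6), $z+sd_y\le v_i$ for some convex combination $z$ of the $v_j$. Let $\bar w$ be the same combination of the $w_j$. Then
$$\bar w\le c+tz+\eta t\mathbf 1,\qquad y-\bar w\le d_y+\eta(1+H)\mathbf 1 .$$
The point $p=(1-ts)\bar w+ts\,(y-\frac\varepsilon2\mathbf 1)$ therefore satisfies
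$$p\le c+t(z+sd_y)+t\big(\eta(2+H)-s\varepsilon/2\big)\mathbf 1\le w_i+t\big(\eta(3+H)-s\varepsilon/2\big)\mathbf 1 .$$
Every coordinate of $p$ is smaller than that of $w_i$, so $w_i\succ p$.

If $w_i$ is a worst point, convexity gives $\bar w\succeq w_i$. If also $y-\frac\varepsilon2\mathbf 1\succeq w_i$, convexity would give $p\succeq w_i$, a contradiction. This proves (10). ∎

The basic algorithm is now as follows. Divide $[0,1]^m$ into $\lceil2/\varepsilon\rceil^m$ equal cubes. Form the initial list $Y$ by taking one point of $K$ from each cube that meets $K$. While $Y$ is nonempty:

1. Construct the points of Lemma 3.
2. Find a worst one, $w_i$, by $N-1$ comparisons.
3. Record $w_i$ and delete $Y_i$ from $Y$.

Return a best recorded point.

**Theorem 1.** *Under (A), the basic algorithm shows only efficient points and returns an $\varepsilon$-optimal point. It makes at most $C^m\log(2/\varepsilon)$ comparisons, where $C$ is an absolute constant.*

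**Proof:**

Each round deletes at least a fraction $\beta$ of the list. There are therefore at most $1+\beta^{-1}m\ln\lceil2/\varepsilon\rceil$ rounds. Each costs at most $34^m$ comparisons, including one to update the best recorded point.

Let $y\in K$, and let $y'$ be the candidate from its cube. Then $y'\ge y-\frac\varepsilon2\mathbf 1$. When $y'$ was deleted, a point $w$ was recorded with
$$w\succ y'-\tfrac\varepsilon2\mathbf 1\succeq y-\varepsilon\mathbf 1 .$$
The returned point is no worse than $w$, so (2) holds. ∎

Running the algorithm for $\varepsilon=2^{-1},2^{-2},2^{-4},\dots$ gives geometric convergence without fixing the accuracy in advance. No continuity of the relation has been used.

## 3. THE SMOOTH CASE AND A LOWER BOUND

Under (B) the DM is almost linear on a small star, and a round can be made much cheaper. We keep the initial list and the final selection, and change only the round. Put
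$$\kappa=\varepsilon/8,\qquad\tau=\kappa/(40m),\qquad R=m/\tau .$$

Apply Lemma 1 to the current list, and again put $H=1+\max\|d_y\|$. Choose $\eta<\varepsilon/4$ so that $2\eta+2H\omega(\eta H)\le\tau$. Take $c,t$ from Lemma 1(b), and write $g=l(c)$. This vector is unknown to the computer.

Let $a,a'$ be points of the star $\bigcup_y[0,d_y]$. To *compare $a$ with $a'$* means to show efficient points $p,p'$ within $\eta t$ of $c+ta$ and $c+ta'$. If $p\succeq p'$, then $\langle l(p'),p-p'\rangle\ge0$. Both points are within $tH$ of $c$, so
$$\langle g,a-a'\rangle\ge-2H\omega(\eta H)-2\eta\ge-\tau. \tag{11}$$

The round keeps a polytope $G\subset\Delta$ of possible weights, initially $\Delta$. To *cut* after the answer "$a$ is no worse than $a'$" means to intersect $G$ with $\{g':\langle g',a-a'\rangle\ge-2\tau\}$. The round proceeds as follows.

1. Let $\alpha$ be the centroid of $G$, and put
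$$A=\Big\{y\in Y_0:\ \big\langle(1-\tau)\alpha+\tfrac\tau m\mathbf 1,\ d_y\big\rangle\le0\Big\}.$$
2. Let $b$ minimize $\langle\alpha,\cdot\rangle$ among $0$ and the vectors $d_y$, $y\in A$. For $y\in A$, choose $s_y\in[0,1]$ with $s_y\langle\alpha,b\rangle=\min\{0,\langle\alpha,d_y\rangle\}$. Put $h_y=d_y-s_yb$.
3. If $\langle g',h_y\rangle>\kappa$ for some $g'\in G$ and $y\in A$, compare $d_y$ with $s_yb$, cut, and return to step 1.
4. If $\langle g',b\rangle>\kappa$ for some $g'\in G$, compare $b$ with $0$. If the DM names $b$, cut and return to step 1.
5. Delete $A$ from $Y$, record an efficient point $w\ge c$, and end the round.

**Theorem 2.** *Under (A) and (B), this algorithm shows only efficient points and returns an $\varepsilon$-optimal point after $O(m^3\log^2(m/\varepsilon))$ comparisons. The implied constant is absolute.*

**Proof:**

By Lemma 1(a), $|A|\ge|Y|/(m+1)$. For $y\in A$, the inequality $d_y\ge-\mathbf 1$ and the definition of $A$ give
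$$\|d_y\|\le R,\qquad\langle\alpha,d_y\rangle\le2\tau .$$
Consequently $0\le\langle\alpha,h_y\rangle\le2\tau$, and every vector $a-a'$ used in a cut has norm at most $2R$.

Put $\theta=\tau/(4R)$. By (11), the set $g+\theta(\Delta-g)$ survives every cut. Hence $g\in G$, and the $(m-1)$-dimensional volume of $G$ never falls below $\theta^{m-1}\operatorname{vol}\Delta$.

We claim that each cut removes at least $1/6$ of $G$. Let $h=a-a'$ be its direction. In step 3 we have $|\langle\alpha,h\rangle|\le2\tau$, and in step 4 we have $\langle\alpha,h\rangle\le0$. In both cases the cut removes every $g'$ with $\langle g'-\alpha,h\rangle<-4\tau$. In both cases the values of $\langle\cdot,h\rangle$ on $G$ fill an interval of length at least $\kappa/2$.

If a linear function ranges over an interval of length $\ell$ on a $k$-dimensional convex body, its density under the uniform distribution is at most $k/\ell$. This follows by inscribing two cones over a largest section. By (G1), the fraction removed is therefore at least
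$$\frac1e-4\tau\cdot\frac{2m}{\kappa}=\frac1e-\frac15>\frac16 .$$
So a round has at most $6m\ln(1/\theta)=O(m\log(m/\varepsilon))$ cuts, and at most one further comparison.

When step 5 is reached, $\langle g,h_y\rangle\le\kappa$ for all $y\in A$. Also $\langle g,b\rangle\le\kappa$, either by the test in step 4 or by (11). Thus, for $y\in A$,
$$\langle g,y-c\rangle\le\langle g,d_y\rangle+\eta\le2\kappa+\eta<\varepsilon/2 .$$
By (B), $w\succeq c\succ y-\frac\varepsilon2\mathbf 1$. The returned point is then $\varepsilon$-optimal, exactly as in Theorem 1.

Each round deletes at least $1/(m+1)$ of the list. There are therefore $O(m^2\log(2/\varepsilon))$ rounds, which gives the bound. ∎

The smoothness assumption cannot be removed. Consider $m\ge4$ projects, each benefiting one group, whose costs are shared by all the groups. Put $k=\lfloor m/2\rfloor$ and $\mu=1/(k+\frac12)$, and define
$$D=[0,1]^m,\qquad f_i(x)=\frac13\Big(2+x_i-\mu\sum_{j=1}^mx_j\Big). \tag{12}$$
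Since $\mu m\le2$, the criteria take values in $[0,1]$. The DM cares about the least well served group in an unknown set $S$:
$$u_S(y)=\min_{i\in S}y_i .$$
These utilities satisfy (A). The proof below uses the standard device of a hidden random subset.

**Theorem 3.** *Suppose that a Pareto method, possibly randomized, shows at most $T$ alternatives on problem (12). Suppose that for every nonempty $S$ it returns an $\varepsilon$-optimal point for $u_S$ with probability at least $1/2$. Then*
$$T+1\ge2^{\lfloor m/4\rfloor-1}\ \text{ if }\varepsilon\le\tfrac16,\qquad\quad T+1\ge\tfrac12\binom m{\lfloor m/2\rfloor}\ \text{ if }\varepsilon<\tfrac1{3(m+1)}.$$
*This holds even if the DM reports the exact utility of every alternative shown.*

**Proof:**

If $x$ has more than $k$ positive coordinates, decreasing them all by the same small amount improves every criterion, because $\mu(k+1)>1$. So an efficient decision has at most $k$ positive coordinates.

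Say that a decision *covers* $S$ if $x_i>0$ for all $i\in S$. Put $u_0(y)=\min_iy_i$. If $x$ does not cover $S$, then
$$u_S(f(x))=u_0(f(x))\le2/3. \tag{13}$$
Let $S$ be a uniformly random set of size $s\le k$. Its indicator vector has utility $2/3+(1-\mu s)/3$. Hence, for $\varepsilon<(1-\mu s)/3$, an $\varepsilon$-optimal efficient point must cover $S$.

We may assume that the returned point is efficient, since replacing it by a dominating point does no harm. Fix the random choices of the method and run it against $u_0$. This determines at most $T+1$ efficient points, including the returned one. If none of them covers $S$, then by (13) the run against $u_S$ is identical, and it fails. Each point covers $S$ with probability at most $\binom ks/\binom ms$. Therefore
$$(T+1)\binom ks\Big/\binom ms\ge\frac12 .$$

For $s=\lfloor m/4\rfloor$, we have $(1-\mu s)/3>1/6$, and the ratio of binomial coefficients is at most $2^{-s}$. For $s=k$, we have $(1-\mu s)/3\ge1/(3(m+1))$. These two choices give the two bounds. ∎

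The cost is caused by the restriction to efficient points. Indeed, the DM prefers $f(\mathbf 1)$ to $f(\mathbf 1-e_i)$ exactly when $i\in S$. Thus $m$ comparisons of dominated alternatives reveal $S$.

The logarithm in Theorem 1 is also necessary. Take $K=\{y\in[0,1]^m:y_1+y_2\le1\}$ and the utility $\min\{y_1-a,\ y_2-1+a\}$ with unknown $a\in[0,1]$. An $\varepsilon$-optimal point locates $a$ within $\varepsilon$, so a deterministic method needs at least $\log_2(1/(2\varepsilon))$ comparisons. Theorem 1 therefore has the right form in each parameter separately. We do not claim that the product of the two factors is necessary.

## 4. STABILITY ANALYSIS

Two kinds of error have very different effects. The first is the random error of [9], with probability bounded away from $1/2$.

**Theorem 4.** *Suppose that each answer, conditionally on the past, is wrong with probability at most a known $p_0<1/2$. Under the respective assumptions of Theorems 1 and 2, let $T$ be the corresponding bound on the number of comparisons. For $0<\delta<1$, a Pareto method finds an $\varepsilon$-optimal point with probability at least $1-\delta$, using*
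$$T\,\big\lceil2(1-2p_0)^{-2}\ln(T/\delta)\big\rceil$$
*comparisons.*

**Proof:**

Repeat each question $r=\lceil2(1-2p_0)^{-2}\ln(T/\delta)\rceil$ times and use the majority answer. Stop after at most $T$ questions. By the Azuma–Hoeffding inequality, a majority is wrong with probability at most $\exp(-r(1-2p_0)^2/2)\le\delta/T$. A union bound completes the proof. ∎

The second kind is a threshold of perception, below which the answers are arbitrary. Our algorithms may show very close alternatives, and so they assume that there is no such threshold. For Theorem 2 this assumption is essential, even if slightly inefficient alternatives are allowed.

**Theorem 5.** *Let $m\ge4$, $\gamma>0$ and $\varepsilon+\gamma\le1/6$. On problem (12) there is a family of utilities satisfying (A) and (B), with a common modulus $\omega$, that has the following property. Suppose the DM may answer arbitrarily whenever the two utilities differ by at most $3\gamma$. Then a method that shows only points within $\gamma$ of $E$, and returns an $\varepsilon$-optimal point with probability at least $1/2$, must in the worst case show at least $2^{\lfloor m/4\rfloor-1}-1$ alternatives.*

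**Proof:**

For $|S|=\lfloor m/4\rfloor$ put
$$\tilde u_S(y)=-\frac\gamma{\ln m}\ln\sum_{i\in S}m^{-y_i/\gamma}.$$
This function is concave, and its gradient lies in $\Delta$. The gradient is Lipschitz with a constant depending only on $m$ and $\gamma$. Moreover, $u_S-\gamma\le\tilde u_S\le u_S$ and $\tilde u_S(y-\varepsilon\mathbf 1)=\tilde u_S(y)-\varepsilon$. Since $\varepsilon+\gamma\le1/6$, an $\varepsilon$-optimal efficient point must still cover $S$.

Attach to each point $y$ shown an efficient point within $\gamma$ of it. If that point does not cover $S$, then (13) gives
$$u_0(y)-\gamma\le\tilde u_S(y)\le u_0(y)+2\gamma .$$
On pairs of such points, the orders given by $u_0$ and $\tilde u_S$ can disagree only when the values of $\tilde u_S$ differ by at most $3\gamma$. The DM may therefore answer according to $u_0$ until an attached point covers $S$. The counting argument of Theorem 3 now applies unchanged. ∎

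The algorithms of this paper settle how many questions suffice, but they are not ready for implementation. They keep an exponentially long list of candidates, and Lemma 1 relies on a fixed point and a passage to a limit. It remains open whether, under (B), a number of comparisons polynomial in $m$ and $\log(1/\varepsilon)$ can be achieved with polynomial computing time.
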